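# QUADRATICS NONNEGATIVE ON AN INTEGER GRID AND SEMIDEFINITE PROGRAMS OF SQUARE-ROOT SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb K=\{0,\dots,N-1\}^n$, a grid with $s=N^n$ points. Polynomial minimization on $\mathbb K$ is known to reduce to a semidefinite program of order $s$. We show that for quadratic objectives, convex or not, one semidefinite program of order $C_n\sqrt s$ suffices, where $C_n$ depends only on $n$. The exponent $1/2$ is asymptotically optimal, and linear programming offers no comparable saving: for $N$ large in terms of $n$, every semidefinite formulation has order at least $N^{n/2-C\sqrt n}$ and every linear one has at least $N^{n-C\sqrt n}$ inequalities, with $C$ absolute. It follows that the cut polytope on $n$ vertices has linear extension complexity $2^{(1-o(1))n}$ and semidefinite extension complexity at least $2^{(1/2-o(1))n}$.

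## 1. Introduction

We study the size of exact convex formulations of the discrete problem

$$\mathbb P\to f^*:=\min_{x\in\mathbb K}f(x),\qquad \mathbb K:=\{0,\dots,N-1\}^n,\quad N\ge2,$$

where $f$ is an arbitrary real polynomial of degree at most two. The feasible set of a formulation may depend on $\mathbb K$ but not on $f$.

Lasserre [13] proved that polynomial minimization on any grid of $s$ points is equivalent to a semidefinite program (SDP) with one matrix inequality of order $s$. He deduced a representation of the nonnegative polynomials by sums of squares, and noted that the size of the program limits its use. Indeed, the linear program over all probability measures on the grid has the same size. It is therefore natural to ask whether semidefiniteness can beat enumeration, and by how much.

For quadratics on the integer grid, the answer is a square root. Let $\mathrm{sdp}(n,N)$ and $\mathrm{lp}(n,N)$ be the least sizes of a semidefinite and of a linear formulation of $\mathbb P$. We prove that

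$$N^{n/2-C\sqrt n}\le \mathrm{sdp}(n,N)\le C_nN^{n/2},\qquad N^{n-C\sqrt n}\le \mathrm{lp}(n,N)\le N^n. \tag{1.1}$$

The upper bounds hold for all $N$. The lower bounds hold for $N\ge N_0(n)$, with an absolute constant $C$. Thus, when first $N$ and then $n$ tend to infinity, the least sizes are $s^{1/2+o(1)}$ and $s^{1+o(1)}$. The lower bounds $s^{1/2-o(1)}$ and $s^{1-o(1)}$ also hold as $n\to\infty$ uniformly in $N\ge 2$, and in particular for MAX-CUT.

Lasserre's theorem was extended to finite varieties by Laurent [14]. For $N=2$, Fawzi, Saunderson and Parrilo [6] and Sakaue et al. [20] halved the degree of the certificate, which reduces the order of the SDP by a constant factor. For $n=1$, Bogomolov et al. [3] gave a linear formulation of size $O(\log N)$. Enumerating the other coordinates then gives $O(N^{n-1}\log N)$.

The closest lower bounds that we know concern $N=2$. Fiorini et al. [7] proved $\mathrm{lp}(n,2)\ge 2^{\Omega(n)}$, and Kaibel and Weltge [10] obtained $1.5^n$. Lee, Raghavendra and Steurer [15] proved $\mathrm{sdp}(n,2)\ge 2^{n^{\Omega(1)}}$. Following Kothari and Lin [12], Pelleriti and Pokutta [18] obtained bounds that give $2^{\Omega(n)}$. These results do not determine the optimal exponent. The bounds (1.1) concern formulations and not algorithms: for fixed $n$ and rational $f$, problem $\mathbb P$ is solvable in polynomial time (Ari and Hildebrand [2]).

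For the upper bound, we take squares of sums of two kinds of terms, each depending arbitrarily on only half of the digits of $x$. This is a semidefinite counterpart of the meet-in-the-middle idea of Horowitz and Sahni [9], and it is related to the Fourier-sparse certificates of [6]. Such squares detect whether $x$ lies on a rational subspace. This turns out to be enough for a recursion along flat lattice directions, as in Lenstra's algorithm [16].

For the lower bounds, we use only the split inequalities $(a\cdot x-b)(a\cdot x-b-1)\ge0$ (see [5]). We push a positive semidefinite matrix function on $\mathbb K$ forward along a random integer vector $a$. We show that its low-frequency part remains almost positive between the integers, where the split inequalities fail.

Section 2 fixes notation. Section 3 constructs the SDP, and Section 4 proves the lower bounds. A lemma on matrix trigonometric polynomials is proved in the Appendix.

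## 2. Notation and definitions

For Hermitian matrices, $A\succeq B$ means that $A-B$ is positive semidefinite (psd). We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $e(y):=e^{2\pi iy}$. Expectations are denoted by $\mathbf E$, and $\mathbf E_x$ is the uniform average over $\mathbb K$. The letter $C$ denotes absolute constants and $C_n$ denotes constants depending only on $n$. Both may change from line to line. A *quadratic* is a real polynomial of degree at most two.

**2.1. Formulations.** Let
$$\mathcal P:=\operatorname{conv}\{(x,xx^T):x\in\mathbb K\}.$$
Solving $\mathbb P$ amounts to minimizing an affine function on $\mathcal P$. We define $\mathrm{sdp}(n,N)$ as the least $r$ such that $\mathcal P$ is an affine image of a set $\{y:A_0+\sum_i y_iA_i\succeq0\}$, with real symmetric $A_i$ of order $r$. Requiring the $A_i$ to be diagonal defines $\mathrm{lp}(n,N)$.

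We use the factorization theorem [7, 8]. With $r=\mathrm{sdp}(n,N)+1$, there are psd matrices $B(x)$, $x\in\mathbb K$, of order $r$, such that every quadratic $f\ge0$ on $\mathbb K$ satisfies

$$f(x)=\operatorname{tr}(A_fB(x)),\qquad x\in\mathbb K, \tag{2.1}$$

for some $A_f\succeq0$. With $r=\mathrm{lp}(n,N)+1$, the same holds with diagonal matrices.

**2.2. Three classical results.**

*The S-lemma* [19]. Let $f,g$ be quadratic forms, with $g$ positive somewhere. If $f\ge0$ wherever $g\ge0$, then $f-\lambda g$ is psd for some $\lambda\ge0$.

*The flatness theorem* [11]. Suppose that a convex body in an affine space of dimension between $1$ and $n$ misses a full-rank affine lattice. Then some nonconstant affine function, integral on the lattice, varies by at most $C_n$ on the body.

*The large sieve* [17]. If the points $\theta_h$ are at mutual distance at least $\delta$ in $\mathbb R/\mathbb Z$, and $c$ is uniform in $\{1,\dots,H\}$, then

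$$\mathbf E_c\Big\|\sum_h e(c\theta_h)\alpha_h\Big\|^2\le\Big(1+\frac1{H\delta}\Big)\sum_h\|\alpha_h\|^2. \tag{2.2}$$

By summing over coordinates, the $\alpha_h$ may be taken in any Hilbert space.

**2.3. Matrix trigonometric polynomials.** For a matrix function $X$ of period 1, put
$$\|X\|_\infty:=\sup_y\|X(y)\|,\qquad \|X\|_2^2:=\int_0^1\|X(y)\|_F^2\,dy,$$
and let $\dot X$ be its derivative. We say that $X$ has degree at most $\mu$ if $X(y)=\sum_{|m|\le\mu}\widehat X(m)e(my)$.

A Hermitian-valued $X$ is called *$\ell$-positive* if $\int_0^1v^*Xv\ge0$ for all vector trigonometric polynomials $v$ of degree at most $\ell$. This property is preserved by translation, by averaging, and by adding a psd-valued function.

## 3. A semidefinite formulation of order $C_n\sqrt s$

**3.1. Pieces of the grid.** We first partition $\{0,\dots,N-1\}$ into runs $I$ of consecutive integers. In each half of this set, group the integers whose distance to $\{-1,N\}$ lies in $[2^j,2^{j+1})$. Cut each group into $O(\sqrt n)$ runs of at most $\max\{1,2^j/(8\sqrt n)\}$ elements. If $I$ has midpoint $o_I$ and diameter $2\rho_I$, then

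$$[o_I-4\sqrt n\rho_I,\ o_I+4\sqrt n\rho_I]\subset[0,N-1],\qquad \sum_I|I|^{1/2}\le C_nN^{1/2}. \tag{3.1}$$

Let $p$ be a large perfect square, depending only on $n$, to be fixed in Proposition 3.3. A *piece* $Y$ is a nonempty intersection of a product of runs $I_1\times\dots\times I_n$ with a coset of $p\mathbb Z^n$. The pieces partition $\mathbb K$.

Fix a piece $Y$. We freeze the coordinates for which $I_i$ is a singleton, and let $x$ denote the remaining ones. Put
$$u_i:=\frac{x_i-o_{I_i}}{\sqrt n\,\rho_{I_i}},\qquad q_Y:=1-|u|^2.$$
Then $q_Y\ge0$ on $Y$. By (3.1),

$$\text{every integer point with }|u|\le4\text{ belongs to }\mathbb K. \tag{3.2}$$

Next, split each coordinate into two digits:
$$x_i=\min I_i+x_i'+h_ix_i'',\qquad 0\le x_i',x_i''<h_i:=\lceil|I_i|^{1/2}\rceil.$$
Let $\mathcal W_Y$ be the space of real functions on $Y$ spanned by the products $\lambda(x)g(x')$ and $\lambda(x)g(x'')$, with $\lambda$ affine and $g$ arbitrary. Its dimension is at most $2(n+1)\prod_ih_i$. Hence (3.1) gives

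$$\sum_Y\dim\mathcal W_Y\le 2(n+1)p^n\Big(2\sum_I|I|^{1/2}\Big)^n\le C_nN^{n/2}. \tag{3.3}$$

**3.2. The SDP relaxation.** Let $\mathbf w_Y(x)$ be a column vector listing a basis of $\mathcal W_Y$. In the real variables $\nu_x$, $x\in\mathbb K$, consider

$$\mathbb Q\ \left\{\begin{aligned}&\min_\nu\ \sum_x f(x)\nu_x\quad\text{subject to}\quad \sum_x\nu_x=1,\\ &\sum_{x\in Y}\nu_x\,\mathbf w_Y(x)\mathbf w_Y(x)^T\succeq0\quad\text{for all }Y,\\ &\sum_{x\in Y}\nu_x\,q_Y(x)\,\mathbf w_Y(x)\mathbf w_Y(x)^T\succeq0\quad\text{for all }Y.\end{aligned}\right.$$

These are moment and localizing matrices. By (3.3), their total order is at most $C_n\sqrt s$.

On the dual side, let $\mathcal C_Y$ be the cone of functions $\sigma_0+q_Y\sigma_1$ on $Y$, where $\sigma_0,\sigma_1$ are sums of squares from $\mathcal W_Y$. We write $g\ge_Yh$ when $g-h\in\mathcal C_Y$.

It is convenient to homogenize. Let $V$ be the Euclidean space of vectors $v=(t,u)$, and place $Y$ in the hyperplane $t=1$. Affine functions become linear forms on $V$, quadratics become quadratic forms, and $q_Y$ becomes $q:=t^2-|u|^2$. Every psd form belongs to $\mathcal C_Y$.

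Call a linear form *admissible* if it is integral on $Y$ and has rational coefficients as an affine function of $x$.

**3.3. Two lemmas.** The first lemma is the only place where the two digits are used.

**Lemma 3.1.** *Let $w_1,\dots,w_k$ be admissible forms with common kernel $U$. Let $g$ be a quadratic form that vanishes on $Y\cap U$ and satisfies $g\ge-\alpha|v|^2$ on $V$, where $\alpha\ge0$. Then*
$$g\ge_Y-4\alpha\sum_i w_i^2.$$

*Proof.* If $h$ lies in the complexification of $\mathcal W_Y$, then $|h|^2$ is a sum of two squares from $\mathcal W_Y$. An average of a bounded family of such functions is again a sum of squares, as one sees by averaging Gram matrices.

Every real affine function $\theta$ can be written on $Y$ as $\theta'(x')+\theta''(x'')$. For every affine $\lambda$,
$$\lambda^2|e^{i\theta}-1|^2=|\lambda e^{i\theta'}-\lambda e^{-i\theta''}|^2$$
is therefore a sum of squares from $\mathcal W_Y$. So is

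$$\theta^2-|e^{i\theta}-1|^2=\int_0^1\Big|\Big(i\theta-\frac1\zeta\Big)e^{i\zeta\theta'}+\frac1\zeta e^{-i\zeta\theta''}\Big|^2d\zeta. \tag{3.4}$$

To check (3.4), put $\psi(\zeta):=e^{i\zeta\theta}-1$. The integrand is bounded and equals
$$|\dot\psi-\psi/\zeta|^2=|\dot\psi|^2-\frac d{d\zeta}\frac{|\psi|^2}{\zeta}.$$

Now take $\theta=\sum_i\eta_iw_i$ with $\eta$ uniform in $[-\pi,\pi]^k$. On $Y$, the average of $\frac12|e^{i\theta}-1|^2$ is the indicator function $\phi$ of $Y\setminus U$. The average of $\frac12\theta^2$ is $\frac{\pi^2}6\sum w_i^2$. Consequently, $\mathcal C_Y$ contains $\phi q$, the product of $\phi$ with any psd form, and $2\sum w_i^2-\phi$.

On $Y$ we have $g=\phi g$ and $|v|^2+q=2$. Hence
$$g+4\alpha\sum w_i^2=\phi\,(g+\alpha|v|^2)+\alpha\phi q+2\alpha\Big(2\sum w_i^2-\phi\Big)\in\mathcal C_Y.\qquad\square$$

In the rest of this section, $f$ is a quadratic that is nonnegative on $\mathbb K$.

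**Lemma 3.2.** *Let $U$ be a common kernel of admissible forms, with $U\cap Y\ne\emptyset$. Suppose that the least eigenvalue of $f$ on $U$ is $-\beta<0$. Then one of the following holds.*

*(a) $f\ge\lambda q$ on $U$, for some $\lambda\in[0,2\beta]$.*

*(b) Some admissible form $w$, not identically zero on $U$, satisfies $p\beta w^2\le C_n(f+2\beta|v|^2)$ on $U$. Here $C_n$ does not depend on $p$.*

*Proof.* Let $U_1:=U\cap\{t=1\}$. Suppose first that $f\ge0$ on $U_1\cap\{|u|\le2\}$. Since $U$ meets $Y$, the S-lemma gives $f\ge\lambda_0(4t^2-|u|^2)$ on $U$, with $\lambda_0\ge0$. Combining this with $f\ge-\beta(t^2+|u|^2)$ yields
$$(\beta+\lambda_0)f\ge\beta\lambda_0(3t^2-2|u|^2)\ge2\beta\lambda_0q,$$
which proves (a).

Otherwise, $f(v_0)<0$ at some $v_0\in U_1$ with $|u(v_0)|\le2$. Since $U_1$ also contains a point of $Y$, it has positive dimension. Take a unit vector $v_1\in U$ with $f(v_1)=-\beta$. For one choice of sign, $f(v_0\pm v_1/4)\le-\beta/16$. The $t$-coordinate of this vector lies in $[3/4,5/4]$, so rescaling gives a point $c\in U_1$ with
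$$|u(c)|\le3,\qquad f(c)\le-\beta/25.$$

On $U$, the form $S:=f+2\beta|v|^2$ satisfies $S\ge\beta|v|^2$ and $|f|\le S$. Also $S(c)\le20\beta$. Put $\delta:=1/300$, and let $h\in U$ satisfy $t(h)=0$ and $S(h)\le\delta^2\beta$. Then $|h|\le\delta$ and
$$f(c+h)\le\beta\big(-1/25+2\sqrt{20}\,\delta+\delta^2\big)<0.$$
By (3.2), the ellipsoid formed by these points $c+h$ contains no integer point.

The integer points of $U_1$ form a full-rank affine lattice, because $U_1$ is rational and meets $Y$. The flatness theorem provides a linear form $\omega$ on $U$, nonconstant on $U_1$ and integral on this lattice, such that $\beta\omega(h)^2\le C_nS(h)$ whenever $t(h)=0$. After adding an integer multiple of $t$, we have $|\omega(c)|\le1$. For $v\in U$,
$$S(v-tc)\le2S(v)+40\beta t^2\le42S(v).$$
It follows that $\beta(\omega^2+t^2)\le C_nS$ on $U$.

The integer directions of $U_1$ form a primitive sublattice, so $\omega$ extends to an affine function of $x$ with integer coefficients. On $Y$ it has a constant residue $j_0$ modulo $p$. By the pigeonhole principle, there are integers $1\le m\le\sqrt p$ and $|j|\le\sqrt p$ with $mj_0\equiv j\pmod p$. The form $w:=(m\omega-jt)/p$ is admissible and nonzero on $U$. Moreover, $w^2\le2(\omega^2+t^2)/p$, which proves (b). $\square$

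**3.4. Main result.** We now recurse on $U$. The induction hypothesis allows an arbitrary projection, because no single projection need respect the lattice, the ball and the form $f$ at once.

**Proposition 3.3.** *There are constants $a_0,\dots,a_{n+1}$ and a choice of $p$, depending only on $n$, with the following property. Let $w_1,\dots,w_k$ be linearly independent admissible forms whose common kernel $U$ has dimension $j$. Let $\Pi:V\to U$ be any linear projection, and put*
$$\Delta:=|v-\Pi v|^2+\sum_i w_i^2.$$
*If $\beta\ge0$ and $f+\beta|v|^2\ge0$ on $U$, then $f\circ\Pi\ge_Y-a_j\beta\Delta$.*

*Proof.* Define
$$a_0:=24,\qquad\gamma_j:=4a_{j-1}+1,\qquad a_j:=(n+2)a_{j-1}+(8n+10)\gamma_j.$$
We use induction on $j$. We may take $\beta$ minimal, and the case $\beta=0$, which includes $j=0$, is clear. We repeatedly use
$$|\Pi v|^2\le2|v|^2+2|v-\Pi v|^2.$$

*Case 1: $U\cap Y=\emptyset$.* Apply Lemma 3.1 to $f\circ\Pi+2\beta|v-\Pi v|^2$, with $\alpha=2\beta$. This gives $f\circ\Pi\ge_Y-8\beta\Delta$.

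*Case 2: Lemma 3.2(a) holds.* The form $q\circ\Pi-q+2|v-\Pi v|^2$ vanishes on $U$ and is at least $-3|v|^2$. Lemma 3.1 gives $q\circ\Pi\ge_Yq-12\Delta$. Thus $f\circ\Pi\ge_Y-24\beta\Delta$.

*Case 3: Lemma 3.2(b) holds.* Put $\tilde w:=w\circ\Pi$. Then $w-\tilde w=\sum_i\eta_iw_i$ for some real $\eta_i$. Subtracting an integer combination of the $w_i$ from $w$ does not change $w$ on $U$, so we may assume $|\eta_i|\le1/2$. Since $k\le n$,

$$w^2+\sum_i w_i^2\le(n+1)\sum_i w_i^2+2\tilde w^2. \tag{3.5}$$

The form $S:=f+\gamma_j\beta|v|^2$ is positive definite on $U$. Let $U':=U\cap\ker w$. Choose $b\in U$ that is $S$-orthogonal to $U'$ and has $w(b)=1$. Then

$$S(b)\ge4a_{j-1}\beta|b|^2,\qquad S(b)\ge p\beta/C_n. \tag{3.6}$$

The map $\Pi'v:=\Pi v-\tilde w(v)b$ is a projection onto $U'$, and orthogonality gives

$$f\circ\Pi=f\circ\Pi'+S(b)\tilde w^2+\gamma_j\beta\big(|\Pi'v|^2-|\Pi v|^2\big). \tag{3.7}$$

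By (3.5), the form $\Delta'$ associated with $\Pi'$ and $w_1,\dots,w_k,w$ is at most $(n+2)\Delta+2(1+|b|^2)\tilde w^2$. The induction hypothesis therefore gives
$$f\circ\Pi'\ge_Y-a_{j-1}\beta\big[(n+2)\Delta+2(1+|b|^2)\tilde w^2\big].$$
The form $|\Pi'v|^2-|\Pi v|^2+2|v-\Pi v|^2$ vanishes on $U'$ and is at least $-2|v|^2$. By Lemma 3.1 and (3.5),
$$|\Pi'v|^2-|\Pi v|^2\ge_Y-(8n+10)\Delta-16\tilde w^2.$$
Substituting in (3.7), we obtain
$$f\circ\Pi+a_j\beta\Delta\ge_Y\big[S(b)-2a_{j-1}\beta|b|^2-(2a_{j-1}+16\gamma_j)\beta\big]\tilde w^2.$$
By (3.6), the bracket is nonnegative once $p\ge2C_n(2a_{j-1}+16\gamma_j)$. None of these constants depends on $p$, so one choice of $p$ serves for all $j\le n+1$. $\square$

**Theorem 3.4.** *Let $n\ge1$ and $N\ge2$.*

*(i) Every quadratic $f$ that is nonnegative on $\mathbb K$ has, on each piece $Y$, a representation $f=\sigma_0+q_Y\sigma_1$ with $\sigma_0,\sigma_1$ sums of squares from $\mathcal W_Y$.*

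*(ii) For every quadratic objective, $\min\mathbb Q=f^*$. Moreover, $\mathrm{sdp}(n,N)\le C_nN^{n/2}$.*

*Proof.* For (i), take $k=0$ and $U=V$ in Proposition 3.3, so that $\Delta=0$.

By (i), every feasible $\nu$ satisfies $\sum_x\nu_xf(x)\ge0$ for all quadratics $f\ge0$ on $\mathbb K$. Hence $\sum_x\nu_x(x,xx^T)\in\mathcal P$. Conversely, every probability measure on $\mathbb K$ is feasible. Thus the feasible set of $\mathbb Q$ projects onto $\mathcal P$, and (3.3) bounds its order. $\square$

*Remark 3.5.* The constant $C_n$ is large, so Theorem 3.4 is a saving only when $N$ is large in terms of $n$. The program $\mathbb Q$ still has $s$ scalar variables. What decreases is the order of its matrix inequality.

## 4. Lower bounds on the size of a formulation

In §§4.1–4.2 we fix $n\ge16$ and take $N$ sufficiently large in terms of $n$. Put
$$D:=\lceil\sqrt n\rceil,\qquad H:=N^D,\qquad M:=nNH,\qquad P:=8DHM.$$
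Then $H^D\ge N^n$ and $N^9\le P\le H^3$. Any factor $(C_n\log N)^{C_n}$ is at most $H$. The exponent in $H^C$ is always absolute.

**4.1. Random split inequalities.** Choose vectors $b_0,\dots,b_D\in\{1,\dots,H\}^n$ and scalars $c_1,\dots,c_D\in\{1,\dots,H\}$ independently and uniformly. Put
$$a:=b_0+\sum_{j=1}^Dc_jb_j.$$
On $\mathbb K$ we have $0\le b_j\cdot x<M$ and $0\le a\cdot x\le P/4$.

Let $\mathcal T:=(\mathbb Z+\frac12)\cap(-P/2,P/2)$, a set of $P$ points. For $t\in\mathcal T$, the quadratic
$$f_t(x):=(a\cdot x-t)^2-\tfrac14$$
takes values in $[0,P^2]$ on $\mathbb K$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to 1 on $[-1/4,1/4]$. For a scalar or matrix function $B$ on $\mathbb K$, define
$$\mathcal L_aB(t):=\sum_{m\in\mathbb Z}\chi(Nm/P)\ \mathbf E_x\big[B(x)\,e(m(t-a\cdot x)/P)\big].$$
This is the low-frequency part of the push-forward of $B$ under $x\mapsto a\cdot x$.

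**Lemma 4.1.** *For every outcome $a$,*
$$\frac1P\sum_{t\in\mathcal T}\mathcal L_af_t(t)\le-\frac18.$$

*Proof.* Let $\psi$ have Fourier transform $\chi(N\theta)$. Then $|\psi(u)|\le CN^7|u|^{-8}$, and Poisson summation gives
$$\frac1P\sum_m\chi(Nm/P)e(mu/P)=\sum_{j\in\mathbb Z}\psi(u+jP),\qquad \sum_{u\in\mathbb Z+1/2}\psi(u)\big(u^2-\tfrac14\big)=-\tfrac14.$$
By the first identity, the quantity to be bounded is
$$\mathbf E_x\sum_{u\in\mathbb Z+1/2}\psi(u)\big(\bar u^2-\tfrac14\big),$$
where $\bar u$ represents $u$ modulo $P$ in $\mathcal T-a\cdot x$. We have $\bar u=u$ for $|u|<P/4$, and $|\bar u|\le3|u|$ otherwise. By the second identity, the quantity equals $-1/4+O(N^7P^{-5})$. $\square$

**4.2. Positivity between the integers.** We show that, in contrast with Lemma 4.1, $\mathcal L_a$ almost preserves positivity of any fixed function.

The tool is the next lemma, proved in the Appendix. It removes an almost psd part from $X$, keeps $\ell$-positivity, and leaves a remainder controlled by the *derivative* of $X$. The perturbation $R$ is carried along unchanged.

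**Lemma 4.2.** *There is an absolute constant $C$ with the following property. Let $\mu\ge1$ be an integer, let $0<\tau\le1\le K$, and put $L:=\lceil C\log(2\mu K/\tau)\rceil$. Let $X,R$ be Hermitian matrix trigonometric polynomials, of any order, such that*

- *$X$ has degree at most $\mu$ and $\|X\|_\infty\le K$;*
- *$R$ has at most $P$ nonzero Fourier coefficients;*
- *$X+R+\tau I$ is $\ell$-positive, with $\ell\ge L\mu$.*

*Then there is a Hermitian $X^+$, of degree at most $L\mu$ and with $\|X^+\|_\infty\le CK$, such that*

*(a) $X\succeq X^+-C\tau I$ pointwise;*

*(b) $X^++R+C\tau I$ is $(\ell-L\mu)$-positive;*

*(c) $\|X^+\|_2\le C\big(\mu^{-1}\|\dot X\|_2+P(K/\tau)^3\|R\|_2\big)$.*

**Proposition 4.3.** *Let $B(x)$, $x\in\mathbb K$, be psd matrices of order $r$, with $\mathbf E_xB\preceq I$. Put*
$$\Theta:=N^{-n}\big(r+\mathbf E_x\|B\|_F^2\big).$$
*With probability at least $1-H^C\Theta$, we have $\mathcal L_aB(t)\succeq-P^{-3}I$ for all real $t$.*

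*Proof.* **Step 1: separating the resonant frequencies.** For $|m|\le P/(2N)$ and $\xi\in(M^{-1}\mathbb Z/\mathbb Z)^D$, put
$$F(m,\xi):=\mathbf E_x\Big[B(x)\,e\Big(-\frac mP\,b_0\cdot x-\sum_{j=1}^D\xi_j\,b_j\cdot x\Big)\Big].$$
Positivity of $B$ and Cauchy–Schwarz give $\|F(m,\xi)\|\le1$. For $z\in\{0,\dots,M-1\}^D$, define

$$\begin{aligned}\Phi(y;z)&:=\sum_{m,\xi}F(m,\xi)\,e(my+\xi\cdot z)\\&=M^D\sum_m\mathbf E_x\Big[B(x)\,\mathbf 1\{b_j\cdot x=z_j,\ 1\le j\le D\}\,e\big(m(y-b_0\cdot x/P)\big)\Big].\end{aligned} \tag{4.1}$$

For each $z$, this is a partial Fourier sum of a psd-valued measure. It is therefore $\ell_0$-positive, with $\ell_0:=P/(4N)$.

Call $\theta\in\mathbb R/\mathbb Z$ *resonant* if $\operatorname{dist}(h\theta,\mathbb Z)<1/H$ for some integer $1\le h<N$. Call $(m,\xi)$ resonant if all of $m/P,\xi_1,\dots,\xi_D$ are. Write $\Phi=X_0+R_0$, where $X_0$ collects the resonant terms. Both summands are Hermitian.

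In our range, $m/P$ is resonant exactly when $|m|<\mu_0:=P/H$. Each $\xi_j$ has at most $\sum_{h<N}(h+2M/H)\le3nN^2$ resonant values. Hence $X_0$ has degree at most $\mu_0$, and

$$\|X_0\|_\infty\le2\mu_0(3nN^2)^D\le K_0:=H^5. \tag{4.2}$$

Suppose that $(m,\xi)$ has a nonresonant entry $\theta$. The points $h\theta$, $0\le h<N$, are then $1/H$-separated. Apply (2.2) in turn to the $n$ coordinates of the corresponding vector $b_j$, with the other vectors fixed. This gives

$$\mathbf E_b\|F(m,\xi)\|_F^2\le(2/N)^n\,\mathbf E_x\|B\|_F^2\le2^n\Theta. \tag{4.3}$$

**Step 2: averaging one coordinate.** For a function $\Psi(y;z_j,\dots,z_D)$, set
$$T_j\Psi(y;z_{j+1},\dots,z_D):=\frac1M\sum_{z_j=0}^{M-1}\Psi(y-c_jz_j/P;z_j,\dots,z_D).$$
From now on, $\|\cdot\|_2^2$ includes the uniform average over the remaining $z$-variables. By (4.1),

$$T_D\cdots T_1\Phi(y)=\sum_{|m|\le P/(2N)}\mathbf E_x\big[B(x)\,e(m(y-a\cdot x/P))\big]. \tag{4.4}$$

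Let $R_j:=T_j\cdots T_1R_0$. Its Fourier coefficient at $(m,\xi_{j+1},\dots,\xi_D)$ is a sum, over $\xi_1,\dots,\xi_j$, of nonresonant coefficients $F(m,\xi)$ with weights
$$\prod_{i\le j}\frac1M\sum_{z=0}^{M-1}e\big((\xi_i-mc_i/P)z\big).$$
These weights do not depend on $b$. By the usual bound for the Dirichlet kernel, their absolute values sum to at most $(C\log M)^j$. There are at most $PM^{D-j}\le H^CH^{D-j}$ Fourier coefficients. Thus (4.3), Minkowski's inequality and Parseval's identity give

$$\mathbf E\|R_j\|_2^2\le H^CH^{D-j}\Theta. \tag{4.5}$$

We also need a smoothing estimate. If $\Psi$ does not depend on $c_j$ and has degree at most $\mu$, where $P/H\le\mu\le P/2$, then

$$\mu^{-2}\,\mathbf E_{c_j}\big\|\partial_yT_j\Psi\big\|_2^2\le C\frac\mu P\|\Psi\|_2^2. \tag{4.6}$$

Indeed, fix $0<|m|\le\mu$ and put $\theta:=|m|/P$. Split the range of $z_j$ into at most $1+4M\theta$ runs of length at most $1/(2\theta)$. On each run, the points $\theta z_j$ are $\theta$-separated. By Cauchy–Schwarz and (2.2), $T_j$ multiplies the mean square of the $m$-th coefficient by at most
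$$(M^{-1}+4\theta)\Big(1+\frac1{H\theta}\Big).$$
The first factor is at most $5\mu/P$, and the second is at most $2(\mu/m)^2$. Summing over $m$ proves (4.6).

**Step 3: alternating the two operations.** Put $\tau_0:=P^{-4}$. For $j=1,\dots,D$, and for each value of $(z_{j+1},\dots,z_D)$, apply Lemma 4.2 to
$$X=T_jX_{j-1},\qquad R=R_j,$$
with parameters $\mu_{j-1},K_{j-1},\tau_{j-1},\ell_{j-1}$. Call the result $X_j$. The new parameters are
$$\mu_j=L_j\mu_{j-1},\qquad K_j=CK_{j-1},\qquad\tau_j=C\tau_{j-1},\qquad\ell_j=\ell_{j-1}-\mu_j,$$
where $L_j\le C_n\log N$.

By (b) and induction, $X_j+R_j+\tau_jI$ is $\ell_j$-positive, and this property survives the next averaging. Moreover,
$$\sum_j\mu_j\le D(C_n\log N)^DP/H\le\ell_0,$$
so the lemma applies at every step. We make the choices so that $X_j$ depends only on $b_0,\dots,b_D,c_1,\dots,c_j$.

Conclusion (c), together with (4.5) and (4.6), yields
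$$\mathbf E\|X_j\|_2^2\le\frac{(C_n\log N)^D}{H}\,\mathbf E\|X_{j-1}\|_2^2+H^CH^{D-j}\Theta.$$
The factor $H^C$ occurs only in the additive term, so it does not accumulate. By (4.2), $\|X_0\|_2^2\le rH^{10}\le H^{10}H^D\Theta$. Iterating, we obtain

$$\mathbf E\big(\|X_D\|_2^2+\|R_D\|_2^2\big)\le H^C\Theta. \tag{4.7}$$

**Step 4: conclusion.** Repeated use of (a) gives
$$T_D\cdots T_1X_0\succeq X_D-C_nP^{-4}I.$$
The multiplier $\chi(Nm/P)$ equals 1 on all frequencies of $X_0$. Let $\widetilde R$ be obtained by applying it to the coefficients of $R_D$. By (4.4),
$$\mathcal L_aB(t)\succeq X_D(t/P)+\widetilde R(t/P)-C_nP^{-4}I.$$
Both $X_D$ and $\widetilde R$ have at most $P$ coefficients, so
$$\|X_D+\widetilde R\|_\infty\le\sqrt P\,\big(\|X_D\|_2+\|R_D\|_2\big).$$
By (4.7) and Markov's inequality, this exceeds $P^{-3}/2$ with probability at most $H^C\Theta$. $\square$

**4.3. Main result.**

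**Theorem 4.4.** *There is an absolute constant $C$ such that, for every $n$ and every $N\ge N_0(n)$,*
$$\mathrm{sdp}(n,N)\ge N^{n/2-C\sqrt n},\qquad\mathrm{lp}(n,N)\ge N^{n-C\sqrt n}.$$

*Proof.* For $n<16$ the claims are trivial with $C\ge4$. Let $n\ge16$.

*Semidefinite formulations.* Take a factorization (2.1) of order $r$. We rescale it by a determinant argument, in the spirit of [4]. After restricting to the range of $\mathbf E_xB$, choose a probability measure $\pi$ on $\mathbb K$ that maximizes $\det(\mathbf E_xB+\mathbf E_\pi B)$. By a congruence, we may assume that
$$\mathbf E_xB+\mathbf E_\pi B=I.$$
Optimality of $\pi$ gives $\operatorname{tr}B(x)\le\operatorname{tr}\mathbf E_\pi B\le r$ for every $x$. Thus $\mathbf E_xB\preceq I$ and $\Theta\le2r^2N^{-n}$. Also,
$$\operatorname{tr}A_{f_t}=\mathbf E_xf_t+\mathbf E_\pi f_t\le2P^2.$$

If the conclusion of Proposition 4.3 held for some $a$, Lemma 4.1 would give
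$$-\frac18\ge\frac1P\sum_{t\in\mathcal T}\operatorname{tr}\big(A_{f_t}\mathcal L_aB(t)\big)\ge-\frac2P,$$
which is false. Hence $2r^2N^{-n}H^C\ge1$. Since $H=N^{\lceil\sqrt n\rceil}$, the first bound follows.

*Linear formulations.* Now (2.1) reads $f=\sum_{i=1}^r\alpha_i(f)g_i$, with $\alpha_i(f)\ge0$ and $g_i\ge0$. Discard the zero functions, normalize so that $\max g_i=1$, and put $\delta_i:=\mathbf E_xg_i$. Then
$$\alpha_i(f_t)\le P^2,\qquad\sum_i\alpha_i(f_t)\delta_i\le P^2,\qquad|\mathcal L_ag_i|\le P\delta_i.$$

Call $i$ *bad* if $\mathcal L_ag_i(t)<-P^{-3}\delta_i$ for some $t$. Apply Proposition 4.3 to the scalar function $g_i/\delta_i$. It shows that $i$ is bad with probability at most $2H^CN^{-n}/\delta_i$. On the other hand, for every $a$, Lemma 4.1 gives
$$-\frac18\ge-\frac1P-P^3\sum_{i\text{ bad}}\delta_i.$$
Taking expectations, we get $2rP^3H^CN^{-n}\ge1/16$, which is the second bound. $\square$

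**4.4. Short sides and MAX-CUT.** For $N=2$, the polytope $\mathcal P$ is the correlation polytope. It is linearly isomorphic to the cut polytope on $n+1$ vertices (see [7]).

**Corollary 4.5.** *For every $\varepsilon>0$ there is $n_\varepsilon$ such that, for all $n\ge n_\varepsilon$ and all $N\ge2$,*
$$\mathrm{sdp}(n,N)\ge s^{1/2-\varepsilon},\qquad s^{1-\varepsilon}\le\mathrm{lp}(n,N)\le s.$$
*In particular, the cut polytope on $n$ vertices has linear extension complexity $2^{(1-o(1))n}$ and semidefinite extension complexity at least $2^{(1/2-o(1))n}$.*

*Proof.* Fix $k$ with $C/\sqrt k\le\varepsilon/2$, and put $N':=N^{\lfloor n/k\rfloor}$. Reading $k$ groups of coordinates as base-$N$ expansions gives a linear map from $\mathbb K$ onto $\{0,\dots,N'-1\}^k$. It induces a linear surjection between the corresponding polytopes. Hence $\mathrm{sdp}(n,N)\ge\mathrm{sdp}(k,N')$, and likewise for $\mathrm{lp}$.

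For large $n$ we have $N'\ge N_0(k)$, uniformly in $N$. Theorem 4.4 gives the lower bounds, since $k\lfloor n/k\rfloor/n\to1$. The upper bound comes from the simplex of probability measures on $\mathbb K$. $\square$

## 5. Conclusion

In fixed dimension, the quadratics that are nonnegative on an integer grid of $s$ points have weighted sum-of-squares certificates from spaces of total dimension $O(\sqrt s)$, chosen in advance. As the dimension grows, no semidefinite formulation achieves a smaller exponent, and no linear formulation improves on the exponent of enumeration.

Our lower bounds say nothing for small $n$, in particular for the plane. We also do not know whether the semidefinite bound of Corollary 4.5 is attained when $N$ is fixed.

## 6. Appendix

We prove Lemma 4.2. The congruence used below is a variant of the parallel sum of Anderson and Duffin [1].

For a Hermitian matrix $A$, let $|A|$ and $A_-\succeq0$ be its absolute value and negative part. For any square matrix $A$, let $\operatorname{Re}A:=(A+A^*)/2$. Fix a real even Schwartz function $\kappa$ whose Fourier transform is supported in $[-2,2]$ and equals 1 on $[-1,1]$. Put $\kappa_\lambda(y):=\lambda\kappa(\lambda y)$ and $G:=X+\tau I$.

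**A majorant.** Let $\varphi$ be the Fejér kernel of degree $\mu$. It is the squared modulus of a polynomial of degree at most $\ell$, so $\varphi*(G+R)\succeq0$. The Frobenius distance from $A$ to the psd cone is $\|A_-\|_F$. Therefore
$$\|G_-\|_2\le\|G-\varphi*G\|_2+\|R\|_2\le\mu^{-1}\|\dot X\|_2+\|R\|_2.$$
Put $Z:=G_-+|\dot G|/\mu$. Using Bernstein's inequality for the first estimate, we have

$$\|Z\|_\infty\le CK,\qquad\|Z\|_2\le2\mu^{-1}\|\dot X\|_2+\|R\|_2. \tag{6.1}$$

Let $\rho(y):=\mu/(\pi(1+\mu^2y^2))$ be the Poisson kernel on $\mathbb R$ of height $1/\mu$. We claim that, for an absolute constant $C_0$,

$$\operatorname{Re}G(y+i\eta)\succeq-C_0(\rho*Z)(y),\qquad|\eta|\le1/\mu. \tag{6.2}$$

For complex $\zeta$ we have $\dot G(\zeta)=\int\kappa_\mu(\zeta-u)\dot G(u)\,du$. Moreover, $|\kappa_\mu(\zeta-u)|\le C\rho(y-u)$ when $|\zeta-y|\le1/\mu$. Take a real $y'$ with $|y'-y|\le1/\mu$, and integrate along the segment from $y'$ to $y+i\eta$. This gives
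$$\operatorname{Re}G(y+i\eta)\succeq-G_-(y')-C\mu^{-1}(\rho*|\dot G|)(y).$$
Averaging over $y'$ proves (6.2).

Define $\Gamma:=\tau I+4C_0\,\rho*Z$. It is periodic and extends analytically to $|\operatorname{Im}\zeta|<1/\mu$. The function $\operatorname{Re}\rho(\cdot+i\eta)$ is the mean of the Poisson kernels of heights $1/\mu\pm\eta$. For $|\eta|\le1/(4\mu)$ it is therefore at least $\frac34\rho$. Together with (6.2), this gives

$$G(y)\succeq-\tfrac14\Gamma(y),\qquad\operatorname{Re}(G+\Gamma)(y+i\eta)\succeq\tfrac\tau2I\quad\text{for }|\eta|\le\tfrac1{4\mu}. \tag{6.3}$$

**The exceptional subspace.** Put $\epsilon:=\tau^3/(PK^2)$. Let $\Pi$ be the spectral projection of $\sum_m\widehat R(m)\widehat R(m)^*$ for the interval $[0,\epsilon^2]$, and let $d:=\operatorname{rank}(I-\Pi)$. Then $\|\Pi\widehat R(m)\|\le\epsilon$ for every $m$, and $d\epsilon^2\le\|R\|_2^2$. Hence

$$\|\Pi R\|_\infty\le\tau^3/K^2,\qquad K\sqrt d\le P(K/\tau)^3\|R\|_2. \tag{6.4}$$

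**The congruence.** Denote compression to the range of $\Pi$ by a subscript $\Pi$. Let $S:=G+\Gamma$, and let $W$ be $(S_\Pi)^{-1}$, extended by zero. By (6.3), $W$ is analytic and bounded by $2/\tau$ on the strip $|\operatorname{Im}\zeta|\le1/(4\mu)$. On the real line, put
$$Q:=I-GW,\qquad J:=QGQ^*.$$
Since $WSW=W$,

$$G-J=GW(G+2\Gamma)WG\succeq0. \tag{6.5}$$

By (6.3), $G+2\Gamma\preceq3S$ and $-S\preceq G\preceq S$. Also $W\preceq S^{-1}$, because $S^{1/2}WS^{1/2}$ is an orthogonal projection. Hence $G-J\preceq3GS^{-1}G\preceq3S$, and so $\|J\|_\infty\le CK$.

With $g:=\Gamma_\Pi^{-1/2}G_\Pi\Gamma_\Pi^{-1/2}\succeq-\frac14I$, direct computation gives
$$J_\Pi=\Gamma_\Pi^{1/2}\,g(I+g)^{-2}\,\Gamma_\Pi^{1/2}.$$
Thus $-\Gamma_\Pi\preceq J_\Pi\preceq\Gamma_\Pi$. By interlacing, the $(i+d)$-th largest eigenvalue of each of $J$ and $-J$ is at most the $i$-th largest eigenvalue of $\Gamma$.

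Obtain $J_0$ from $J$ by replacing every eigenvalue $\lambda$ with $\operatorname{sign}(\lambda)\max\{|\lambda|-\tau,0\}$. Then $\|J-J_0\|_\infty\le\tau$ and, pointwise,

$$\|J_0\|_F^2\le2\|\Gamma-\tau I\|_F^2+CK^2d. \tag{6.6}$$

**Truncation.** Analyticity gives $\|\widehat W(m)\|\le(2/\tau)e^{-\pi|m|/(2\mu)}$. Let $\widetilde W$ be the partial Fourier sum of $W$ over $|m|\le L\mu/8$. If the constant in $L$ is large enough, then $L\ge12$ and $\|W-\widetilde W\|_\infty\le\tau^2/K^3$.

The matrix $\widetilde W$ is Hermitian, satisfies $\widetilde W=\Pi\widetilde W\Pi$, and has norm at most $3/\tau$. Put $\widetilde Q:=I-G\widetilde W$. Both $Q$ and $\widetilde Q$ have norm at most $7K/\tau$, and they differ by at most $2\tau^2/K^2$. Using (6.4) for the second estimate, we obtain

$$\|\widetilde QG\widetilde Q^*-J\|_\infty\le C\tau,\qquad\|\widetilde QR\widetilde Q^*-R\|_\infty\le C\tau. \tag{6.7}$$

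Finally, define
$$X^+:=\kappa_{L\mu/2}*J_0.$$
It has degree at most $L\mu$, and $\|X^+\|_\infty\le CK$. The polynomial $\widetilde QG\widetilde Q^*$ has degree at most $3\mu+L\mu/4\le L\mu/2$, so this convolution leaves it unchanged. By (6.7), it follows that $\|X^+-J\|_\infty\le C\tau$.

Conclusion (a) now follows from (6.5). By (6.7),
$$X^++R+C\tau I\succeq\widetilde Q(G+R)\widetilde Q^*.$$
The right side is $(\ell-L\mu)$-positive because $\widetilde Q$ has degree at most $L\mu$. This proves (b). Conclusion (c) follows from (6.1), (6.4) and (6.6). $\square$
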